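# A Short Proof of the Basis Mismatch Bound in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chi, Scharf, Pezeshki, and Calderbank bounded the change in the best $k$-term approximation error caused by a mismatch between an assumed and an actual sparsity basis, and proposed two mismatch matrices, of opposite sign, for attaining the bound. We derive both sides of their bound and its attainment from one elementary inequality: the change in the error, divided by the number of discarded coordinates, lies between the smallest and the largest change in a coordinate modulus. The proof takes a few lines and covers all sparsity levels and all pairs of conjugate exponents. The matrix with the positive sign always attains the bound, once a tie-breaking normalization is made at one endpoint exponent. The original claim for the negative sign is false without a further hypothesis, and we determine exactly when it holds.

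**Index Terms**—Basis mismatch, best $k$-term approximation, compressed sensing, order-preserving maps.

## I. INTRODUCTION

### A. Motivation

Recovery guarantees in compressed sensing are commonly expressed through the error made by keeping only $k$ coefficients of a signal [2], [3]. This error depends on the basis, and the basis used by an algorithm is seldom the one in which the signal is sparse. Theorem 1 of Chi, Scharf, Pezeshki, and Calderbank [1] quantifies the effect of this discrepancy, and their other two theorems are deduced from it. The purpose of this note is to give a shorter proof of that theorem.

### B. Basis Mismatch

Let a signal have coordinates $\mathbf x$ in an assumed basis $\Psi_0$ and coordinates $\boldsymbol\theta$ in an actual basis $\Psi_1$. Writing $\Psi_0^{-1}\Psi_1=\mathbf I+\mathbf E$, we have $\mathbf x=\boldsymbol\theta+\mathbf E\boldsymbol\theta$. The question is how much the best $k$-term errors of $\mathbf x$ and $\boldsymbol\theta$ can differ when the rows of $\mathbf E$ are bounded in norm.

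We answer it by tracking only the real numbers $|x_m|-|\theta_m|$. The change in the error per discarded coordinate is trapped between their minimum and their maximum. When these numbers are small, this gives the bound. When they are all equal, the same inequality becomes an identity and gives attainment. No separate sharpness computation of the error is needed.

### C. Related Work

The closest work is the proof in [1, Appendix A], which is already elementary. It has sixteen numbered lines and four parts: an upper estimate, an evaluation of the error for the positive extremal matrix, a lower estimate, and an unproved assertion about the negative extremal matrix. We keep its basic ingredients, namely the subset formula for the error, the triangle and Hölder inequalities, and the extremal matrices. The simplification is that one inequality, Lemma 1 below, replaces all four parts. The subset formula also appears in [4, Lemma 2.1].

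The principle behind Lemma 1 is classical. An order-preserving map that commutes with the addition of constants is nonexpansive in the supremum norm; see Crandall and Tartar [5] and, in dynamic programming, Blackwell [6]. We claim no novelty for this principle and prove directly the case we need. The bound can also be deduced from the nonexpansiveness of the nonincreasing rearrangement [7, Sec. 2.1]. That route requires a lemma on order statistics and leaves attainment to a separate argument. None of these results is used in our proof.

## II. PROBLEM FORMULATION

Fix integers $0\le k<N$ and exponents $1\le p,q\le\infty$ with $1/p+1/q=1$. (For $k=N$, all errors vanish and there is nothing to prove.) Let $\mathbf z_k$ be a best $k$-term approximation of $\mathbf z\in\mathbb C^N$. The best approximation supported on a given set copies $\mathbf z$ on that set, so

$$
\sigma(\mathbf z):=\|\mathbf z-\mathbf z_k\|_1=\min_{|S|=N-k}\ \sum_{m\in S}|z_m|, \tag{1}
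$$

where $S$ ranges over subsets of $\{1,\dots,N\}$.

Let $\mathbf E\in\mathbb C^{N\times N}$ have rows $\mathbf e_m^T$. We call $\mathbf E$ *admissible* at level $\beta\ge0$ if $\|\mathbf e_m\|_p\le\beta$ for all $m$. Invertibility of $\mathbf I+\mathbf E$ is not assumed.

To describe the extremal matrices, let $\boldsymbol\theta\ne\mathbf 0$ and write $\theta_m=|\theta_m|u_m$ with $|u_m|=1$. The phase $u_m$ is arbitrary when $\theta_m=0$. For $q<\infty$, put $w_n=(|\theta_n|/\|\boldsymbol\theta\|_q)^q$. For $q=\infty$, let $\mathbf w$ be the uniform probability vector on the indices at which $|\theta_n|$ is largest. Define

$$
\mathbf E^{\pm}=\pm\beta\,\mathbf u\mathbf v^T,\qquad
v_n=\begin{cases}\|\boldsymbol\theta\|_q\,w_n/\theta_n,&\theta_n\ne0,\\ 0,&\theta_n=0.\end{cases} \tag{2}
$$

On the support of $\boldsymbol\theta$ we have $|v_n|=w_n^{1/p}$. Since $\sum_n w_n=1$, it follows that

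$$
\|\mathbf v\|_p=1,\qquad \mathbf v^T\boldsymbol\theta=\|\boldsymbol\theta\|_q. \tag{3}
$$

Thus $\mathbf v$ is the usual equality vector in Hölder's inequality, and every row of $\mathbf E^\pm$ has $p$-norm $\beta$.

*Remark 1:* For $q<\infty$ and $\theta_n\neq0$, the $(m,n)$ entry of $\mathbf E^\pm$ is

$$
\pm\beta\, e^{j(\arg\theta_m-\arg\theta_n)}\big(|\theta_n|/\|\boldsymbol\theta\|_q\big)^{q/p},
$$

as in [1, eq. (20)]. The remaining columns do not affect $\mathbf E\boldsymbol\theta$. For $q=\infty$, (2) is the limit of this expression as $q\to\infty$. Simply setting the exponent to infinity would give row norm $r\beta$ when $r$ coordinates tie for the largest modulus, and the weights $w_n$ correct this.

## III. MAIN RESULTS

### A. Perturbation of the Best $k$-Term Approximation

*Lemma 1 (Comparison of Errors):* Let $\mathbf x,\boldsymbol\theta\in\mathbb C^N$ and $d_m=|x_m|-|\theta_m|$. Then

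$$
\min_m d_m\ \le\ \frac{\sigma(\mathbf x)-\sigma(\boldsymbol\theta)}{N-k}\ \le\ \max_m d_m. \tag{4}
$$

*Proof:* For each $S$ of size $N-k$, the sum $\sum_{m\in S}|x_m|$ lies between $\sum_{m\in S}|\theta_m|+(N-k)\min_m d_m$ and $\sum_{m\in S}|\theta_m|+(N-k)\max_m d_m$. Minimize all three quantities over $S$. ∎

*Theorem 1 (Mismatch Bound and Attainment):* Let $\mathbf x=(\mathbf I+\mathbf E)\boldsymbol\theta$, where $\mathbf E$ is admissible at level $\beta$, and put $t=\beta\|\boldsymbol\theta\|_q$. Then

$$
\Big|\,\|\mathbf x-\mathbf x_k\|_1-\|\boldsymbol\theta-\boldsymbol\theta_k\|_1\Big|\le (N-k)\,\beta\,\|\boldsymbol\theta\|_q. \tag{5}
$$

Moreover, for $\boldsymbol\theta\neq\mathbf 0$:

1. the admissible matrix $\mathbf E^+$ gives $\sigma(\mathbf x)-\sigma(\boldsymbol\theta)=(N-k)t$;
2. the admissible matrix $\mathbf E^-$ gives $\sigma(\mathbf x)-\sigma(\boldsymbol\theta)=-(N-k)t$, provided that $\min_m|\theta_m|\ge t$.

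*Proof:* See Appendix A.

If $t=0$, both sides of (5) vanish for every admissible $\mathbf E$.

The proviso in part 2 is absent from [1], but it cannot be dropped. The next result, which is not needed for Theorem 1, shows that it is necessary. It also identifies the only other case in which $\mathbf E^-$ attains (5).

*Proposition 1 (The Negative Sign):* In the setting of Theorem 1, let $t>0$.

1. Some admissible $\mathbf E$ gives $\sigma(\mathbf x)-\sigma(\boldsymbol\theta)=-(N-k)t$ if and only if $\min_m|\theta_m|\ge t$.
2. The matrix $\mathbf E^-$ gives $\sigma(\mathbf x)-\sigma(\boldsymbol\theta)=+(N-k)t$ if and only if $\boldsymbol\theta$ is $k$-sparse and all its nonzero entries have modulus at least $2t$.

*Proof:* See Appendix B.

### B. Consequences for Worst-Case Error and Image Inversion

Theorems 2 and 3 of [1] follow as they do there.

*Corollary 1 (Worst-Case Error):* For every $\boldsymbol\theta$ and $\eta\ge0$, there is an $\mathbf E$ whose rows all have $p$-norm $\eta$ and for which $\sigma(\mathbf x)=\sigma(\boldsymbol\theta)+(N-k)\eta\|\boldsymbol\theta\|_q$.

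*Proof:* Take $\mathbf E^+$ with $\beta=\eta$. If $\boldsymbol\theta=\mathbf 0$, any matrix with these row norms will do. ∎

*Corollary 2 (Inversion Error):* In the setting of Theorem 1, suppose that an estimate $\mathbf x^*$ satisfies $\|\mathbf x-\mathbf x^*\|\le a\,\sigma(\mathbf x)+b$ in some norm, with $a\ge0$. Then

$$
\|\mathbf x-\mathbf x^*\|\le a\,\sigma(\boldsymbol\theta)+a(N-k)\beta\|\boldsymbol\theta\|_q+b. \tag{6}
$$

*Proof:* Substitute (5). ∎

The basis pursuit guarantees that [1, eqs. (12), (14)] quotes from [3] have this form when $k\geq1$ and the restricted isometry constant satisfies $\delta_{2k}<\sqrt2-1$. Without noise, they hold in $\ell_1$ with $(a,b)=(C_0,0)$. With noise of $\ell_2$ norm at most $\epsilon$, they hold in $\ell_2$ with $(a,b)=(C_0k^{-1/2},C_1\epsilon)$. Inserting these values in (6) gives the two bounds of [1, Theorem 3], with unchanged constants.

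## IV. NUMERICAL EXAMPLE

The negative sign can fail at arbitrarily small mismatch levels. Take $N=2$, $k=1$, $p=\infty$, $q=1$, and $0<\beta<1/2$. For $\boldsymbol\theta=(2/\beta-1,\ 1)^T$ we have $t=2$ and

$$
\mathbf E^-=-\beta\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad \mathbf x=(2/\beta-3,\ -1)^T.
$$

The matrix $\mathbf I+\mathbf E^-$ has eigenvalues $1$ and $1-2\beta$, so it is a true change of basis. Yet $\sigma(\mathbf x)=\sigma(\boldsymbol\theta)=1$. The left side of (5) is therefore $0$, while the right side is $2$. The perturbation has pushed the small coordinate through the origin without reducing its modulus.

## V. CONCLUSIONS

The basis mismatch bound of [1] and its sharpness are both instances of the comparison (4). The bound holds because each coordinate modulus moves by at most $t$, and it is attained when they all move by the same amount $\pm t$. Increasing every modulus by $t$ is always possible, whereas decreasing every modulus by $t$ requires each to be at least $t$. This asymmetry accounts for the correction to the negative-sign claim.

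## APPENDIX

### A. Proof of Theorem 1

By the triangle and Hölder inequalities,

$$
|d_m|\le|x_m-\theta_m|=|\mathbf e_m^T\boldsymbol\theta|\le t,
$$

so (4) gives (5). For $\mathbf E=\mathbf E^\pm$, (3) gives

$$
x_m=(|\theta_m|\pm t)\,u_m. \tag{A.1}
$$

Hence $d_m=t$ for all $m$ in part 1, and $d_m=-t$ for all $m$ in part 2. In both cases the two ends of (4) coincide. ∎

### B. Proof of Proposition 1

Call $S$ *optimal* for $\mathbf z$ if it attains the minimum in (1). Since $k<N$, an optimal set contains an index at which $|z_m|$ is smallest; otherwise an exchange would reduce the sum.

*Part 1.* Sufficiency is part 2 of Theorem 1. For necessity, let $S$ be optimal for $\mathbf x$. Then

$$
\sigma(\mathbf x)-\sigma(\boldsymbol\theta)\ge\sum_{m\in S}d_m\ge-(N-k)t.
$$

Equality throughout forces $S$ to be optimal for $\boldsymbol\theta$ and $d_m=-t$ on $S$. Thus $|\theta_m|=|x_m|+t\ge t$ on $S$, and $S$ contains an index at which $|\theta_m|$ is smallest.

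*Part 2.* Let $S$ be optimal for $\boldsymbol\theta$. Then

$$
\sigma(\mathbf x)-\sigma(\boldsymbol\theta)\le\sum_{m\in S}d_m\le(N-k)t,
$$

with equality throughout exactly when $d_m=t$ on $S$ and $S$ is optimal for $\mathbf x$.

By (A.1), $|x_m|=\big||\theta_m|-t\big|$, so $d_m=t$ if and only if $\theta_m=0$. The first condition therefore says that $\sigma(\boldsymbol\theta)=0$, that is, that $\boldsymbol\theta$ is $k$-sparse. In that case $|x_m|=t$ on $S$, and the second condition says that $\big||\theta_m|-t\big|\ge t$ for all $m$. This holds exactly when each $\theta_m$ is zero or has modulus at least $2t$. ∎
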